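# Nearly matching bounds for constant-round approximation of minimum weight vertex cover in bounded degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzalez showed that a maximal generalized matching, followed by the deletion of redundant vertices, gives a vertex cover of less than twice the minimum weight. We study how far below two a distributed algorithm can go in a fixed number $T$ of rounds, when the $n$ vertices have identifiers $1,\dots,n$ and $n$ is large. No algorithm has an approximation bound below $2-1/\log^{(2T+2)}n$, even on weighted paths and even if it may fail with probability $1/n$. For maximum degree $\Delta$ and $T$ at least a constant times $\Delta$, we achieve $2-1/\log^{(2T-8)}n$ deterministically, for all positive real weights. The main step is an algorithm with approximation bound exactly two that takes $O(\Delta)$ rounds, independently of $n$ and of the weights. Message size and local computation are unrestricted.

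*Keywords:* Approximation algorithms; Distributed algorithms; Lower bounds

## 1. Introduction

We establish a limit on the approximation bound of constant-round algorithms for minimum weight vertex cover, and we show that it can nearly be reached in graphs of bounded degree. Neither argument uses linear programming.

Let $G=(V,E,W)$ be a graph with $n$ vertices, none of them isolated, positive real vertex weights, and degrees at most $\Delta$, where $\Delta\ge2$. A set of vertices that meets every edge is a *vertex cover*. We write $f^*$ for the least weight of a cover, and $\hat f$ for the weight of the cover that an algorithm generates. The $j$-fold iterated binary logarithm is denoted by $\log^{(j)}$.

For unit weights, Gavril's procedure takes the endpoints of a maximal matching. Bar-Yehuda and Even [5] obtained the same bound, $\hat f\le2f^*$, for arbitrary weights. Gonzalez [11] gave an LP-free treatment based on maximal generalized matchings, also known as maximal edge packings. He observed that deleting redundant vertices afterwards gives $\hat f<2f^*$.

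Each step of his procedure inspects only a vertex and its neighbors, so it is natural to ask how much can be saved by local decisions alone. We use the standard model [16]. Every vertex is a processor that knows its weight and $\Delta$, and has a numbering of its own edges. In a *round* it exchanges arbitrary messages with its neighbors and performs an arbitrary computation. After the last round it declares whether it is in the cover. In an *anonymous* network it knows nothing else. In a network *with identifiers* it also knows $n$ and its own distinct number in $\{1,\dots,n\}$.

For bounded degree, the bound $2+\varepsilon$ can be achieved in a constant number of rounds [4]. So can the bound two when all weights are equal [2]. For arbitrary weights, the earlier algorithms that guarantee $\hat f\le2f^*$ take a number of rounds that grows with $n$ or with the weights [3,6,13,14,17]. The closest to ours is by Åstrand and Suomela [3], and takes $O(\Delta+\log^*W_{\max})$ rounds for integer weights up to $W_{\max}$. Such growth is unavoidable if a maximal generalized matching has to be constructed [2]. A local factor of two for graphs that exclude a minor is the subject of [1].

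Deterministic constant-round algorithms cannot achieve $2-\varepsilon$, even on unweighted cycles [9,15]. Randomization removes that obstacle for unit weights. On a path, omitting the local minima of a random numbering gives the bound $4/3+o(1)$ with high probability. A lower bound that does hold with randomization is known for the related independent set problem [12].

Let $\rho$ be the best approximation bound achievable in $T$ rounds with identifiers. We prove that there is an absolute constant $c$ such that, for fixed $\Delta$, fixed $T\ge c\Delta$ and all large $n$,

$$2-\frac1{\log^{(2T+2)}n}\ \le\ \rho\ \le\ 2-\frac1{\log^{(2T-8)}n}.$$

The lower bound, in Section 2, adapts known techniques and uses the weights to defeat randomization. Most of our work goes into showing that it is nearly tight. To our knowledge, it was not known that even $\rho\le2$ holds for some constant $T$. Section 3 proves this by removing the term $\log^*W_{\max}$ from the bound of [3]. We stop before the matching is maximal, and let a deletion step like that of [11] pay for the unfinished part. Section 4 obtains the saving below two.

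## 2. Lower bound for minimum weight vertex cover

Fix $T\ge1$ and let $n$ be large. Consider a $T$-round algorithm that, on each $n$-vertex weighted path, generates a cover with $\hat f\le\rho f^*$ with probability at least $1-1/n$. It may use both private and shared random bits.

Let $m=\lfloor\log n\rfloor-1$. For each $X\subseteq\{1,\dots,m\}$ we define a path $P_X$. It starts with identifier $n$, continues with the members of $X$ in increasing order, and ends with the other identifiers in increasing order. The members of $X$ have weight $n^2$, and all other vertices have weight one. Each inner vertex gives the number 1 to the edge from its predecessor.

There are at most $n/2$ of these paths. Attach the private random bits to the identifiers. By the union bound, as in [7], all random bits can be fixed so that the algorithm succeeds on every $P_X$.

A *window* is an increasing sequence of $2T+1$ numbers from $\{1,\dots,m\}$. When a window occurs as consecutive vertices of $P_X$, the decision of its middle vertex depends only on the window. We call the window *accepted* if this vertex joins the cover.

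For $a_1<\dots<a_{k+1}$, we say that $(a_2,\dots,a_{k+1})$ *follows* $(a_1,\dots,a_k)$. A coloring of the increasing $k$-tuples is *proper* if no tuple has the same color as one that follows it.

Color each window $s$ by the largest $j\ge0$ such that some increasing sequence in $\{1,\dots,m\}$ begins with $s$ and has its first $j$ windows accepted. This coloring is proper. Indeed, let $s'$ follow $s$. If $s$ is accepted, its color exceeds that of $s'$. If $s$ is not accepted, its color is zero. In that case $s'$ is accepted and has a positive color, because the two middle vertices are adjacent in $P_{s\cup s'}$. Let $\ell$ be the largest color used.

We now apply Linial's argument [16]. Given a proper coloring of the $k$-tuples with $q$ colors, assign to each $(k-1)$-tuple the set of colors of its extensions on the right. The color of $(a_1,\dots,a_k)$ belongs to the set of $(a_1,\dots,a_{k-1})$, but not to the set of $(a_2,\dots,a_k)$. So we obtain a proper coloring of the $(k-1)$-tuples with at most $2^q$ colors. A proper coloring of the 1-tuples needs $m$ colors. Hence $\ell+1\ge\log^{(2T)}m$.

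Choose $X$ of size $\ell+2T$ so that all of its $\ell$ consecutive windows are accepted. On $P_X$ we have $\hat f\ge\ell n^2$. Every second member of $X$, together with all vertices of weight one, forms a cover, so $f^*\le(\ell+2T+1)n^2/2$. Therefore

$$\rho\ \ge\ \frac{2\ell}{\ell+2T+1}\ \ge\ 2-\frac{4T+2}{\log^{(2T)}m}. \tag{1}$$

**Theorem 1.** *Let $T\ge1$ be fixed and let $n$ be sufficiently large. Suppose that a $T$-round algorithm with identifiers generates a cover with $\hat f\le\rho f^*$, with probability at least $1-1/n$, on every $n$-vertex path with weights in $\{1,n^2\}$. Then $\rho\ge2-1/\log^{(2T+2)}n$.*

**Proof.** For large $n$ we have $\log^{(2T)}m\ge(4T+2)\log^{(2T+2)}n$. Substitute this in (1). □

## 3. Approximation algorithm with bound two

Following [11], a *generalized matching* assigns a number $y(e)\ge0$ to each edge so that the *load* $y(v)=\sum_{e\ni v}y(e)$ is at most $W(v)$ at every vertex. The *residual* of $v$ is $r(v)=W(v)-y(v)$, and $v$ is *saturated* when $r(v)=0$. We extend $W$, $y$ and $r$ to sets of vertices by summation, and put $Y=\sum_e y(e)$.

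An optimal cover meets every edge, so $Y\le f^*$. Since the loads add up to $2Y$, every set $J\subseteq V$ satisfies

$$W(V\setminus J)=2Y-y(J)+r(V\setminus J). \tag{2}$$

We shall find an independent set $J$ that pays for the residuals of all other vertices. Throughout, $B=2\Delta^2$.

### Selecting an independent set

Let $H$ be a subgraph of $G$ with a positive number $a(v)$ at each vertex. Call $v$ *light* if it has a neighbor $u$ in $H$ with $a(u)\ge2\Delta a(v)$, and *heavy* otherwise. Suppose that the heavy vertices have *keys* from a totally ordered set, and that adjacent heavy vertices have different keys.

Procedure SELECT works as follows. A light vertex $v$ chooses as its parent a neighbor $u$ with $a(u)\ge2\Delta a(v)$. A heavy vertex chooses as its parent a heavy neighbor with a larger key, if it has one. The remaining vertices are the *roots*. This takes $O(1)$ rounds.

The roots are heavy, and no two are adjacent in $H$. Along parent pointers, $a$ increases until a heavy vertex is reached, and from then on the keys increase. Thus the pointers form a forest.

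The light children of any vertex $v$ have total value at most $a(v)/2$, and all descendants of a light vertex are light. Summing a geometric series gives the first of two properties.

**(S1)** A vertex $v$, together with the subtrees of its light children, has total value at most $2a(v)$.

**(S2)** If $u$ is a root and at most $L$ keys are less than or equal to its key, then the tree of $u$ has total value at most $B^La(u)$.

To prove (S2), note that the heavy vertices of the tree have depth less than $L$. A neighbor of a heavy vertex $v$ has value less than $2\Delta a(v)$. Hence the heavy vertices at depth $j$ have total value at most $B^ja(u)$. By (S1), the whole tree has value at most $2\sum_{j<L}B^ja(u)\le B^La(u)$.

### Offers and labels

The first phase of the algorithm modifies that of [3], and uses offers as in [13]. Initially $y=0$ and all edges are *open*. The following steps are performed for $i=1,\dots,\Delta$.

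1. Each vertex $v$ computes the *offer* $x_i(v)=r(v)/\max(1,d(v))$, where $d(v)$ is the number of its open edges.
2. On each open edge $uv$, the number $y(uv)$ is increased by $\min(x_i(u),x_i(v))$.
3. Each vertex $v$ with $d(v)\ge1$ closes one of these $d(v)$ edges, choosing an edge $uv$ for which $x_i(u)$ is least.

No vertex spends more than its residual, so $y$ remains a generalized matching. After $\Delta$ iterations every edge is closed. The first iteration ensures that

$$y(uv)\ge\min(W(u),W(v))/\Delta\qquad\text{for every edge }uv. \tag{3}$$

Step 3 is where we depart from [3]. It makes the offers on an unfinished edge differ by an amount comparable to the residuals. Suppose that $v$ closes $uv$ in iteration $i$. After that iteration, the residual of $v$ is the sum of $\max(0,x_i(v)-x_i(z))$ over its $d(v)$ edges $vz$. This is at most $\Delta\max(0,x_i(v)-x_i(u))$. Residuals never increase. So at any later time at which $u$ and $v$ are both unsaturated,

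$$x_i(v)-x_i(u)\ge r(v)/\Delta\qquad\text{and}\qquad x_i(u)\ge r(u)/\Delta. \tag{4}$$

All offers of an unsaturated vertex $v$ are positive. For an integer $M\ge2$, define its *$M$-label* to be the tuple

$$\bigl(\lfloor2M\ln x_i(v)\rfloor\bmod 2M^2\bigr)_{i=1,\dots,\Delta}.$$

There are $(2M^2)^\Delta$ possible $M$-labels. We claim that adjacent vertices $u$ and $v$ have different $M$-labels if, at some time after the first phase, they are unsaturated and

$$\Delta\max(W(u),W(v))\le M\min(r(u),r(v)). \tag{5}$$

To see this, assume that $v$ closed the edge in iteration $i$. An offer is at most the weight of its vertex, so (4) and (5) give

$$1+1/M\le x_i(v)/x_i(u)\le M.$$

Thus $2M\ln x_i(v)-2M\ln x_i(u)$ lies between $1$ and $2M\ln M$. The two integer parts differ by at least $1$ and by at most $2M\ln M+1<2M^2$. They are therefore different modulo $2M^2$, as claimed.

### Levels and keys

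For $k\ge0$ put $M_k=B\cdot2^{2^k}$. We use a theorem of Linial [16]: in a graph of degree at most $\Delta$, one round turns a proper coloring with $p\ge2$ colors into a proper coloring with $O(\Delta^2\log p)$ colors. Only the given coloring is needed for this, not identifiers. Two such rounds turn a proper coloring by $M_k$-labels into one with

$$q_k=O(\Delta^2(k+\log\Delta))$$

colors. Let $L_k=q_0+\dots+q_k$. Since $L_k\log B$ is bounded by a polynomial in $k$ and $\Delta$, there is an integer $k_0=O(\log\Delta)$, $k_0\ge0$, such that

$$2B^{L_k}+1\le2^{2^{k-1}}\qquad\text{for all }k>k_0. \tag{6}$$

The second phase *processes* every edge whose endpoints are unsaturated after the first phase and have different $M_{k_0}$-labels. To process $uv$ is to increase $y(uv)$ by $\min(r(u),r(v))$. This is the basic step of [5,11], and it leaves one endpoint saturated.

We schedule these steps as in [3,17]. Direct each of the edges toward the lexicographically larger label. The $j$th outgoing edges of all vertices form a rooted forest, for $j=1,\dots,\Delta$. A rooted forest that is properly colored with $p$ colors can be 3-colored in $O(\log^*p)$ rounds [8,10], and we do this for all the forests at once. For a given forest and color, the edges whose heads have that color form vertex-disjoint stars. The center of each star processes its edges one after another, using $O(1)$ rounds in all. There are $3\Delta$ choices of forest and color, and $\log p$ is polynomial in $\Delta$. Hence the second phase takes $O(\Delta)$ rounds.

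From now on $y$ is fixed. Let $H$ be the subgraph induced by the unsaturated vertices, with light and heavy defined by $a=r$. The *level* of a vertex $v$ of $H$ is the least $k\ge0$ such that $W(v)\le2^{2^k}r(v)$.

The residuals of adjacent heavy vertices are within a factor $2\Delta$ of each other. If both vertices have level at most $k$, then (5) holds with $M=M_k$. This proves the following property.

**(L)** Adjacent heavy vertices of level at most $k$ have different $M_k$-labels.

In particular, the $M_k$-labels properly color the subgraph induced by the heavy vertices of level $k$. In two rounds, for all levels at once, we reduce this coloring to $q_k$ colors. The key of a heavy vertex is the pair (level, color), ordered lexicographically. Adjacent heavy vertices have different keys, and at most $L_k$ keys have level at most $k$.

The complete algorithm is as follows.

```
procedure LOCAL-COVER
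  Perform Δ iterations of offers;
  Process the edges whose endpoints are unsaturated
    and have different M_{k0}-labels;
  Let H be induced by the unsaturated vertices, and let a = r;
  Compute the keys of the heavy vertices of H;
  Let J be the set of roots found by SELECT;
  Output V \ J;
end of procedure;
```

### The approximation bound

The set $J$ is independent in the induced subgraph $H$, so $V\setminus J$ is a cover. Every vertex with a positive residual belongs to the tree of some root $u$. There are two cases.

Suppose first that $u$ has level $k>k_0$. Then $W(u)>2^{2^{k-1}}r(u)$, so (6) gives $y(u)\ge2B^{L_k}r(u)$. By (S2), the residuals in the tree of $u$ add up to at most $y(u)/2$.

Suppose next that $u$ has level at most $k_0$. A heavy neighbor of $u$ would have a smaller key, and hence level at most $k_0$. By (L), the edge between them would have been processed in the second phase. This is impossible, since both endpoints are unsaturated. So all children of $u$ are light.

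Let $Z$ be the set of children of all roots of this second kind. By (S1), the residuals in their trees, excluding the roots, add up to at most $2r(Z)$. The two cases together give

$$r(V\setminus J)\le y(J)/2+2r(Z).$$

For the analysis only, increase $y$ by $r(z)$ on the edge from each $z\in Z$ to its parent. Each $z$ becomes saturated, and each root $u$ receives at most $r(u)/2$. The result is again a generalized matching, so $Y+r(Z)\le f^*$. Substituting in (2), we obtain

$$W(V\setminus J)\le2Y+2r(Z)-y(J)/2\le2f^*-y(J)/2. \tag{7}$$

**Theorem 2.** *In an anonymous network of degree at most $\Delta$ with positive real weights, the deterministic procedure LOCAL-COVER generates a cover with $\hat f\le2f^*$ in $O(\Delta)$ rounds.*

**Proof.** The approximation bound is given by (7). Each of the two phases takes $O(\Delta)$ rounds, and the remaining steps take $O(1)$ rounds. □

## 4. Postprocessing to go below two

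Suppose now that $G$ has a proper coloring with $q$ ordered colors. Run LOCAL-COVER to obtain $y$ and $J$. All loads are positive by (3). Apply SELECT a second time, to the whole of $G$, with the loads as values and the colors as keys. Let $I$ be the resulting set of roots. Property (S2) gives

$$y(I)\ge2Y/B^q. \tag{8}$$

Partition $I$ into three sets. Let $I_0=I\cap J$. Let $I_1$ consist of the vertices $v\in I\setminus J$ whose neighbors in $J$ have total weight at most $W(v)/2$. Let $I_2$ contain the rest.

The postprocessing removes $I_1$ from the cover and adds all neighbors of $I_1$ that lie in $J$. Since $I_1$ is independent, the result is a cover. Its weight is smaller by at least $W(I_1)/2\ge y(I_1)/2$.

The other two sets are accounted for by the term $y(J)/2$ in (7). Each $v\in I_2$ has a neighbor $u\in J$ with $W(u)>W(v)/(2\Delta)$. By (3),

$$y(uv)\ge W(v)/B\ge y(v)/B.$$

Take one such edge for each $v\in I_2$, and take all edges at each vertex of $I_0$. No edge is taken twice, because $I$ is independent. Every edge taken meets $J$, so $y(J)\ge y(I_0)+y(I_2)/B$. By (7) and (8), the new cover satisfies

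$$\hat f\ \le\ 2f^*-\frac{y(J)+y(I_1)}2\ \le\ 2f^*-\frac{y(I)}{2B}\ \le\ 2f^*-\frac Y{B^{q+1}}.$$

Choosing an endpoint of least weight from every edge gives a cover, so (3) implies $f^*\le\Delta Y$. Therefore

$$\hat f\le\bigl(2-B^{-(q+2)}\bigr)f^*. \tag{9}$$

It remains to make $q$ small in few rounds. We use the step of Cole and Vishkin [8], at the known rate of two steps per round (see [18]). In a sequence over $p$ values whose consecutive terms differ, one step replaces each term by a pair. The pair consists of the first bit position in which the term differs from its successor, and the term's own bit in that position. Consecutive terms still differ, and there are now at most $2\lceil\log p\rceil$ values.

Start with the values $0,\dots,n+1$ and take $2t$ steps. This defines a function $F$ of $2t+1$ consecutive terms, whose value changes whenever its argument is shifted by one place. For fixed $t$ and large $n$, induction on the number of steps shows that $F$ has at most $4\lambda$ values, where $\lambda=\log^{(2t)}n$.

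Direct each edge of $G$ toward the larger identifier, and classify it by the numbers that it has at its tail and at its head. Each of the $\Delta^2$ classes partitions $V$ into directed paths, some of which may be single vertices. Extend the sequence of identifiers on each path in both directions by alternating $0$ and $n+1$. For each class, every vertex evaluates $F$ on the $2t+1$ terms centered at itself. The tuples of these values form a proper coloring of $G$ with $q\le(4\lambda)^{\Delta^2}$ colors, and they are known after $t+1$ rounds.

**Theorem 3.** *There is an absolute constant $c$ such that the following hold for networks with identifiers, degree at most $\Delta$ and positive real weights.*

*(a) A deterministic algorithm generates a cover with $\hat f<2f^*$ in at most $c\Delta$ rounds.*

*(b) For fixed $\Delta$, fixed $T\ge c\Delta$ and sufficiently large $n$, a deterministic $T$-round algorithm generates a cover with*

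$$\hat f\le\Bigl(2-\frac1{\log^{(2T-8)}n}\Bigr)f^*.$$

**Proof.** For (a), use the identifiers as the colors in (9).

For (b), put $t=T-3$, and compute the coloring while LOCAL-COVER runs. If $c$ is large enough, then after $t+1$ rounds each vertex knows the weights and loads of its neighbors, which of them are in $J$, and which are heavy with respect to the loads. One round to exchange colors determines $I$. In one more round the vertices of $I_1$ notify their neighbors. The total is $T$ rounds.

Since $q$ is bounded by a fixed polynomial in $\lambda$, for large $n$ we have

$$B^{q+2}\le2^{2^\lambda}=\log^{(2t-2)}n=\log^{(2T-8)}n.$$

Now apply (9). □

## 5. Discussion

In bounded degree networks with identifiers, the strict inequality of [11] can be obtained in a constant number of rounds, although the maximal generalized matching on which it was based cannot. For $T\ge c\Delta$ and large $n$, the best saving below two lies between the reciprocals of two iterated logarithms of $n$, with $2T-8$ and $2T+2$ iterations. Allowing failure probability $1/n$ does not change these bounds.

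We have not determined the exact number of iterations. Our algorithms also exchange real numbers and apply logarithms and rounding to them, and we make no claim about algorithms restricted to short messages.
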